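# The Rigidity of Optimized Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Glynn showed that attaining the Lai–Robbins bound on expected regret forces a heavy regret tail. We show that optimality also fixes the realized regret. Take any algorithm whose regret guarantee is polynomial in $\log T$ and in the inverse gaps. Up to $O(\log\log T)$, its expected number of plays of an inferior arm exceeds the Lai–Robbins term by exactly the $L^1$ distance between that number and a first-passage time determined by the rewards alone. Hence all such algorithms within $o(\sqrt{\log T})$ of the bound incur the same regret on the same rewards, to that order, and obey the same central limit theorem. This extends to the exact Bayes-optimal policy, for any number of arms, and to nonparametric and structured bandits. We also take up two questions left by Fan and Glynn. We find universal exponents for deviations on the $\log T$ scale, and we replace their pathwise convergence conjecture, which is false, by a sharp integral test.

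## 1. Introduction

In a multi-armed bandit problem, a decision-maker repeatedly chooses among $K$ arms with unknown reward distributions. The regret $R(T)$ adds up the mean reward forgone in $T$ rounds. Lai and Robbins (1985) identified the smallest attainable growth rate $c\log T$ of $\mathbb E R(T)$. Algorithms that attain it are called *optimized*, and many dissimilar ones are known.

Fan and Glynn (2025) asked what this constraint on the mean implies about the distribution. For Gaussian and many other rewards, they proved that every optimized algorithm has $\mathbb P(R(T)>x)=x^{-1+o(1)}$ when $x$ is a power of $T$. Typical regret, however, is of order $\log T$. Fluctuations in that region have been studied one algorithm at a time, through the form of its index or sampling rule.

This paper shows that the form of the algorithm is not needed. Let $N_i(T)$ count the plays of an inferior arm $i$, and let $d_i$ be its Kullback–Leibler (KL) divergence from the best arm. Let $\tau_i(T)$ be the number of its rewards needed for the likelihood ratio against the best arm's distribution to reach $T$. Under a mild uniformity condition, which we call regularity, Theorem 1 states that
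$$\mathbb E|N_i(T)-\tau_i(T)|=\mathbb E N_i(T)-\frac{\log T}{d_i}+O(\log\log T).$$
The Lai–Robbins bound therefore has an essentially unique extremizer, and excess regret measures the distance to it. An expected regret bound with remainder $o(\sqrt{\log T})$ automatically yields a central limit theorem (CLT). No regular algorithm, however risk-averse its design, improves a fixed quantile of that limit.

Since the argument uses only optimality, it reaches policies that have no usable description. The exact solution of the finite-horizon Bayesian bandit is a dynamic program whose size is exponential in $K$. Theorem 2 shows that, under the prior, this policy and KL-UCB play each inferior arm the same number of times up to $O_{\mathbb P}(\log\log T)$.

Fan and Glynn left deviations on the $\log T$ scale open. We show that the Cauchy tail begins immediately above the mean when the excess regret is small (Corollary 2). Below the mean, first-order optimality alone determines the exponent (Theorem 3). For example, with two Gaussian arms, every optimized algorithm satisfies
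$$\mathbb P\big(R(T)\le a\,c\log T\big)=T^{-(1-\sqrt a)^2+o(1)},\qquad 0<a<1.$$
They also conjectured that $N_i(T)/\log T$ converges pathwise for optimized algorithms. Theorem 4 shows that this can fail with probability one, and determines which bounds on the excess regret guarantee almost sure convergence.

Section 2 gives the model. Section 3 contains the rigidity results, Section 4 treats deviations and the strong law, and Section 5 covers general models. Proofs are in Appendices A–G.

### 1.1. Related Work

Fan and Glynn (2022) proved strong laws and CLTs for the regret of Gaussian Thompson sampling and UCB. Further asymptotics for particular families of algorithms appear in Cowan and Katehakis (2015), Han, Khamaru and Zhang (2024), Chen and Lu (2025) and Han (2026). Simchi-Levi, Zheng and Zhu (2023) study the trade-off between expected regret and its far tail. Panda and Agrawal (2026) extend the tail results of Fan and Glynn to nonparametric models.

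The closest lower bound is that of Garivier, Ménard and Stoltz (2019). Under a uniformity condition similar to ours, they prove $\mathbb E N_i(T)\ge \log T/d_i-O(\log\log T)$. We use the change of measure of Lai and Robbins in pathwise form and analyze the case of near equality. Upper bounds with $\log\log T$ remainders are known from Honda and Takemura (2015) and Garivier et al. (2022). The upper bounds proved here serve to show that our hypotheses can be met.

Lai (1987) found the first-order asymptotics of Bayes regret through boundary-crossing theory. Lattimore (2016) and Kaufmann (2018) analyze index approximations to the Bayes-optimal policy. We know of no earlier CLT for the regret of that policy itself.

Three ideas have precedents elsewhere. Theorem 1 parallels the characterization of regular efficient estimators associated with Hájek (1970). Kontoyiannis (1997) derived a one-sided CLT from a pathwise bound in source coding. The upper bound in Theorem 3 is a relative of the strong converse exponent of Han and Kobayashi (1989).

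## 2. Model and Preliminaries

### 2.1. The Bandit Framework

Let $P$ be a nondegenerate distribution whose cumulant generating function $\Lambda$ has an open domain. For each $z$ in the open interval $I$ of attainable means, let
$$p_z(x)=\exp\{\theta(z)x-\Lambda(\theta(z))\}$$
be the $P$-density with mean $z$. Write $d(y,z)$ for the KL divergence, extended by continuity in $y$ to the endpoints of $I$.

An environment is a vector $\nu=(\mu_1,\dots,\mu_K)\in I^K$. Rewards come from a table of independent variables $X_i(n)$ with densities $p_{\mu_i}$, and the $n$-th play of arm $i$ reveals $X_i(n)$. Algorithms may use independent randomization. All algorithms are run on the same table. The average $\bar X_i(n)$ of the first $n$ entries satisfies the Chernoff bound
$$\mathbb P\big(n\,d(\bar X_i(n),\mu_i)\ge u\big)\le 2e^{-u}.\tag{1}$$

Put $\Delta_i=\max_j\mu_j-\mu_i$ and $R(T)=\sum_i\Delta_iN_i(T)$. Arm $i$ is *inferior* if $\Delta_i>0$. Our results concern environments with a unique best arm, which we label 1. We write
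$$L=\log T,\qquad d_i=d(\mu_i,\mu_1),\qquad c(\nu)=\sum_{i\ge2}\Delta_i/d_i.$$
The positive constants $C$ and $\kappa$ do not depend on $T$ and may change from line to line.

### 2.2. Optimized and Regular Algorithms

**Definition 1 (Optimized Algorithm).** An algorithm is *optimized* if $\mathbb E_\nu N_i(T)/L\to1/d(\mu_i,\max_j\mu_j)$ for every environment and every inferior arm.

**Definition 2 (Regular Algorithm).** An algorithm is *regular* if for each compact set of environments there is a $b$ such that, throughout that set,
$$\mathbb E_\nu N_i(T)\le\Big(\frac{\log T}{\min(\Delta_i,1)}\Big)^{b}\quad\text{for all inferior } i \text{ and all } T\ge3.\tag{2}$$

Any finite-time guarantee of the usual form $C(1+\Delta_i^{-2})\log T$ implies regularity. The *excess* of an algorithm is
$$e_i(T)=\mathbb E N_i(T)-L/d_i,\qquad e(T)=\mathbb ER(T)-c(\nu)L.$$

## 3. Characterization of the Realized Regret

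### 3.1. Rigidity

For $i\ge2$, define
$$\ell_i=\log\frac{p_{\mu_i}}{p_{\mu_1}},\qquad S_i(n)=\sum_{m\le n}\ell_i(X_i(m)),\qquad \tau_i(T)=\min\{n:S_i(n)\ge L\}.$$
The times $\tau_i(T)$ are independent across arms and do not involve the algorithm. Put
$$R^*(T)=\sum_{i\ge2}\Delta_i\tau_i(T),\qquad V(\nu)=\sum_{i\ge2}\frac{\Delta_i^2\operatorname{Var}\ell_i(X_i(1))}{d_i^3}.$$

**Theorem 1.** *For every regular algorithm and every inferior arm $i$,*
$$\mathbb E|N_i(T)-\tau_i(T)|=e_i(T)+O(\log\log T).\tag{3}$$
*Moreover, $\mathbb E(\tau_i(T)-N_i(T))^+=O(\log\log T)$. Almost surely, $N_i(T)\ge\tau_i(T)-C\log\log T$ for all large $T$.*

**Corollary 1.** *Let $G\sim N(0,V(\nu))$. Every regular algorithm satisfies*
$$\limsup_{T\to\infty}\mathbb P\big(R(T)\le c(\nu)L+y\sqrt L\big)\le\mathbb P(G\le y),\qquad y\in\mathbb R.\tag{4}$$
*For a regular algorithm, the following are equivalent:*

*(a) $e(T)=o(\sqrt L)$;*

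*(b) $\mathbb E|R(T)-R^*(T)|=o(\sqrt L)$;*

*(c) $(R(T)-c(\nu)L)/\sqrt L$ is uniformly integrable and converges in distribution to $G$.*

For unit-variance Gaussian arms, $V=\sum_i8/\Delta_i^2$. This is the variance that Fan and Glynn (2022) found for both Thompson sampling and UCB. Corollary 1 shows that it is a feature of the problem.

Condition (a) can be met. Let $d^+(y,z)=d(y,z)\mathbf 1\{y<z\}$ and $f(t)=\log t+3\log\log t$, with $f(t)=f(3)$ for $t<3$. After trying each arm once, KL-UCB (Cappé et al. 2013) plays an arm maximizing
$$U_i(t)=\sup\{z\in I:N_i(t)\,d^+(\bar X_i(N_i(t)),z)\le f(t)\}.$$

**Proposition 1.** *KL-UCB is regular and has $e_i(T)\le C\log\log T$ for large $T$. The bound is uniform on compact sets of environments with a unique best arm.*

**Remark 1.** The order $o(\sqrt L)$ cannot be relaxed. Toss one coin, and on heads insert into KL-UCB about $\delta\sqrt{\log t}$ extra plays of each arm by time $t$, ignoring their rewards. The excess is $O(\delta\sqrt L)$, and the limit is a mixture of two Gaussians. Regularity cannot be dropped either: Appendix B gives an optimized algorithm that violates (3).

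### 3.2. Key Ideas Behind Theorem 1

Raise the mean of arm $i$ slightly above $\mu_1$. In the new environment, a regular algorithm spends half its time on arm 1 with probability at most $\mathrm{poly}(L)/T$. In the original environment it does so with probability near one. The likelihood ratio between the two must therefore be at least $T/\mathrm{poly}(L)$ on nearly every path. This means that $S_i(N_i(T))\ge L-O(\log L)$.

A random walk with positive drift covers the remaining distance in $O(\log L)$ steps. So $N_i(T)-\tau_i(T)$ is almost nonnegative. For such a variable, the mean and the mean absolute value nearly agree, and the mean is $e_i(T)+O(1)$ by Wald's identity.

### 3.3. The Bayes-Optimal Policy

Now draw $\nu$ from a prior $\Pi$. We assume that $\Pi$ has finite first moments and a continuous positive density on $J^K$, where $J\subset I$ is an open interval and $\Pi(J^K)=1$. We also assume that the Bayes regret of KL-UCB is bounded by a power of $\log T$.

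These assumptions hold for Bernoulli arms with independent Beta priors whose parameters are at least 1. They also hold for Gaussian arms with any nondegenerate Gaussian prior, including correlated ones (Appendix B).

**Theorem 2.** *For each $T$, take a policy whose Bayes regret at horizon $T$ is within $\eta_T\le\log T$ of the minimum. Under the joint law of $\nu$ and the rewards,*
$$\sum_{i\text{ inferior}}|N_i(T)-\tau_i(T)|=O_{\mathbb P}(\eta_T+\log\log T).$$
*If $\eta_T=o(\sqrt{\log T})$, and in particular for the Bayes-optimal policy,*
$$\frac{R(T)-c(\nu)\log T}{\sqrt{V(\nu)\log T}}\Rightarrow N(0,1).$$

No regularity is assumed here. The difficulty is that Bayes regret is typically of order $\log^2T$ and is dominated by nearly tied environments. Its size says little about a typical one. The proof localizes optimality through a pilot sample of size $O(\log\log T)$. The conclusion holds in probability under the prior, and we do not claim it for each fixed environment.

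## 4. Deviations and Pathwise Convergence

### 4.1. Deviations Above the Mean

Following Fan and Glynn (2025), call $P$ *discrimination equivalent* if $\inf_{z<z_2}d(z,z_1)/d(z,z_2)=1$ whenever $z_1>z_2$. Gaussian distributions qualify. Under this condition, with $\mu_1>\dots>\mu_K$, their Theorem 1 gives for every optimized algorithm and $\gamma\in(0,1)$
$$\mathbb P\big(N_2(t)>(1-\gamma)t\big)=t^{-1+o(1)}.\tag{5}$$
They obtain the Cauchy exponent for $x\ge T^\gamma$ in general, and for $x\ge\log^{1+\gamma}T$ in the case of KL-UCB. Rigidity carries it down to the mean.

**Corollary 2.** *Let $P$ be discrimination equivalent and $\mu_1>\dots>\mu_K$. For any regular optimized algorithm with $e(T)\le L^{o(1)}$ and any $\gamma\in(0,1)$,*
$$\frac{\log\mathbb P(R(T)>x)}{\log x}\to-1\quad\text{uniformly for }(1+\gamma)c(\nu)\log T\le x\le(1-\gamma)\Delta_2T.$$

### 4.2. Deviations Below the Mean

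Here we need neither regularity nor a bound on the excess. Choose $z_i\le\mu_i$ in $I$ for $i\ge2$, with at least one inequality strict, and set
$$\phi_i=\frac{\theta(\mu_i)-\theta(z_i)}{\theta(\mu_1)-\theta(z_i)},\qquad s_i=\phi_i\,d(z_i,\mu_1)-d(z_i,\mu_i),\qquad \Phi=\sum_{i\ge2}\phi_i.$$
Then $\phi_i\in[0,1)$, and $s_i$ increases continuously from zero as $z_i$ decreases from $\mu_i$ (Appendix D).

**Theorem 3.** *Let $Y_T=\sum_{i\ge2}s_iN_i(T)$.*

*(i) Every optimized algorithm satisfies*
$$T^{-\Phi+o(1)}\le\mathbb Ee^{-Y_T}\le T^{-\min(\Phi,1)+o(1)}.$$

*(ii) If $\Phi\le1$, every optimized algorithm satisfies*
$$\lim_{T\to\infty}\frac1L\log\mathbb P\Big(Y_T\le L\sum_{i\ge2}\frac{s_i}{d(z_i,\mu_1)}\Big)=-\sum_{i\ge2}\frac{d(z_i,\mu_i)}{d(z_i,\mu_1)}.$$

*(iii) If $\Phi>1$ and all $z_i<\mu_i$, each bound in (i) is attained by a regular optimized algorithm with excess $O(\log\log T)$.*

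When only one arm is perturbed, $\Phi<1$. So for every optimized algorithm and every $z<\mu_i$,
$$\mathbb P\Big(N_i(T)\le\frac{\log T}{d(z,\mu_1)}\Big)=T^{-d(z,\mu_i)/d(z,\mu_1)+o(1)}.\tag{6}$$
Choosing $s_i$ proportional to $\Delta_i$ gives the lower tail of $R(T)$.

**Example 1.** For unit-variance Gaussian arms, take $z_i=\mu_i-u$ with $u>0$. Then $s_i=u\Delta_i/2$. Provided $\sum_{i\ge 2}u/(\Delta_i+u)\le1$,
$$\mathbb P\Big(R(T)\le\sum_{i\ge2}\frac{2\Delta_i\log T}{(\Delta_i+u)^2}\Big)=T^{-\sum_{i\ge2}u^2/(\Delta_i+u)^2+o(1)}.$$
For $K=2$ the condition always holds. For $K\ge3$ it marks a transition, beyond which the exponent in (i) depends on the algorithm.

### 4.3. The Strong Law

Fan and Glynn (2025, Section 4.3) conjectured that optimized algorithms are pathwise convergent. This means that $N_i(T)/\log T$ tends to its Lai–Robbins value on every reward table whose averages converge. It would imply almost sure convergence in every environment of the model.

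**Theorem 4.** *Let $h\ge0$ be nondecreasing with $h(t)=o(\log t)$, and let*
$$\mathcal I(h)=\int_3^\infty\frac{h(t)}{t\log^2t}\,dt.$$

*(i) Every optimized algorithm has $\liminf_T N_i(T)/\log T=1/d_i$ almost surely.*

*(ii) If $\mathcal I(h)<\infty$, every regular algorithm with $e_i(T)\le h(T)+O(\log\log T)$ has $N_i(T)/\log T\to1/d_i$ almost surely.*

*(iii) If $\mathcal I(h)=\infty$, there is a regular optimized algorithm with $e_i(T)\le h(T)+O(\log\log T)$ for which $\limsup_TN_i(T)/\log T\ge1+1/d_i$ almost surely. This holds for every inferior arm of every environment with a unique best arm.*

The conjecture thus fails on almost every table. Its almost sure version is restored by a remainder as weak as $\log T/(\log\log T)^{1+\delta}$.

## 5. Nonparametric and Structured Models

### 5.1. A General Theorem

Let $\mathcal E$ be any class of $K$-tuples of distributions with finite means. Fix $\nu=(Q_1,\dots,Q_K)\in\mathcal E$ with unique best arm 1. An *alternative* is an environment $\nu'\in\mathcal E$ in which $Q_1'=Q_1$, arm 1 is inferior, and all divergences $D(Q_i\|Q_i')$ are finite. Following Graves and Lai (1997), set
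$$c(\nu)=\min\Big\{\sum_{i\ge2}w_i\Delta_i:\ w\ge0,\ \sum_{i\ge2}w_iD(Q_i\|Q_i')\ge1\text{ for all alternatives}\Big\}.$$
We assume that the set $\mathcal W$ of minimizers is nonempty.

A *boundary score* is a vector of functions $\ell_i\in L^2(Q_i)$, $i\ge2$, with the following property. For all small $\epsilon>0$, there is an alternative $\nu^\epsilon$ in which arm 1 has gap at least $\epsilon$ and
$$\log(dQ_i/dQ_i^\epsilon)\le\ell_i+\epsilon g_i,\tag{7}$$
where $0\le g_i\in L^1(Q_i)$ does not depend on $\epsilon$.

A *certificate* is a finite set of boundary scores $(\ell_{ik})_{i\ge2}$ with weights $\lambda_k>0$ such that
$$\sum_k\lambda_k=c(\nu),\qquad\sum_k\lambda_k\mathbb E_{Q_i}\ell_{ik}\le\Delta_i\quad(i\ge2).$$
It is a solution of the dual program. Given a certificate, define
$$\psi_i=\sum_k\lambda_k(\ell_{ik}-\mathbb E_{Q_i}\ell_{ik}),\qquad M(T)=\sum_{i\ge2}\sum_{n\le N_i(T)}\psi_i(X_i(n)).$$
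In this section, *regular* means that (2) holds at each environment, with a single $b$ along each of the families $\nu^\epsilon$.

**Theorem 5.** *Suppose a certificate exists. Then every regular algorithm satisfies*
$$\mathbb E|R(T)-c(\nu)L+M(T)|=e(T)+O(\log\log T).$$
*Suppose also that $\sum_iw_i\operatorname{Var}_{Q_i}\psi_i$ takes one value $V$ on $\mathcal W$. Then (4) holds with $G\sim N(0,V)$. If moreover $e(T)=o(\sqrt L)$, then $(R(T)-c(\nu)L)/\sqrt L\Rightarrow G$.*

### 5.2. Two Applications

First let the arms have arbitrary distributions on $[0,1]$ with means below 1. By Honda and Takemura (2010), the least divergence from $Q$ to a distribution with mean above $z$ is
$$D_{\inf}(Q,z)=\max_{0\le\beta\le1}\mathbb E_Q\log\Big(1-\beta\frac{X-z}{1-z}\Big).\tag{8}$$
Let $\beta_i$ be a maximizer for $(Q_i,\mu_1)$.

**Proposition 2.** *In this model, Theorem 1 and Corollary 1 hold with*
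$$d_i=D_{\inf}(Q_i,\mu_1),\qquad \ell_i(x)=\log\Big(1-\beta_i\frac{x-\mu_1}{1-\mu_1}\Big).$$
*There is a regular algorithm with excess $O(\log\log T)$ in every environment.*

Next consider the linear bandit studied by Lattimore and Szepesvári (2017). The arms are distinct nonzero vectors $x_i$ spanning $\mathbb R^p$, $p\ge2$, and $Q_i=N(\langle x_i,\vartheta\rangle,1)$. Put $H(w)=\sum_iw_ix_ix_i^\top$. Let $B(w)=U(U^\top H(w)U)^{-1}U^\top$, where the columns of $U$ form an orthonormal basis of $x_1^\perp$.

**Proposition 3.** *The hypotheses of Theorem 5 hold at every $\vartheta$ with a unique best arm. The certificate is indexed by arms, and for $w\in\mathcal W$,*
$$V=4\,y^\top B(w)\,y,\qquad y=\sum_k\lambda_kx_k/\Delta_k.$$
*There is a regular algorithm with $e(T)=o(\sqrt L)$ for Lebesgue-almost every $\vartheta$.*

The best $q$-quantile of regret among regular algorithms is therefore
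$$c(\nu)\log T+z_q\sqrt{V\log T}+o(\sqrt{\log T}),$$
where $z_q$ is the standard normal quantile. This holds at every instance with a unique best arm for exponential families and bounded rewards, and at almost every instance for linear bandits.

## Appendix A. Proofs of Theorem 1 and Corollaries 1–2

**Lemma 1.** *Let $S(n)$ be a random walk with increments $\ell=\log(dQ/dQ')(X)$, $X\sim Q$, of mean $d>0$ and finite variance $v$. For $u>0$, let $\sigma(u)=\min\{n:S(n)\ge u\}$. Then $\rho=\mathbb Ee^{-\ell/2}<1$, and the following hold.*

*(a) $\mathbb P(S(n)\le u)\le e^{u/2}\rho^n$.*

*(b) $u/d\le\mathbb E\sigma(u)\le u/d+C$ and $\mathbb E\#\{n:S(n)\le u\}\le u/d+C$, where $C$ depends continuously on $(d,v,\rho)$.*

*(c) As $u\to\infty$, $\sigma(u)/u\to1/d$ almost surely, and $(\sigma(u)-u/d)/\sqrt u$ is uniformly integrable with limit law $N(0,v/d^3)$.*

*Proof.* The number $\rho$ is the Hellinger affinity of two distinct laws, and (a) is Markov's inequality. By Lorden (1970), the mean overshoot $\mathbb E[S(\sigma)-u]$ is at most $\mathbb E\ell^2/d$. Wald's identity then gives the first part of (b). From time $\sigma$ on, the expected number of visits to $(-\infty,u]$ is at most $\sum_n\rho^n$, which gives the second.

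The first claim in (c) follows from the strong law. For the others, write $d\sigma-u=(S(\sigma)-u)-(S(\sigma)-d\sigma)$. The first term is bounded in $L^1$. The second has second moment $v\,\mathbb E\sigma$, and Anscombe's theorem applies to it. ∎

**Lemma 2.** *Let $\nu$ and $\nu^\epsilon$ agree on arm 1 and satisfy (7). Put $\mathcal L=\sum_{i\ge2}\sum_{n\le N_i(T)}\ell_i(X_i(n))$. Suppose that at horizon $T$,*
$$\mathbb E_\nu[T-N_1(T)]\le L^b,\qquad \epsilon\le L^{-b-2},\qquad \mathbb E_{\nu^\epsilon}N_1(T)\le L^{b'}.$$
*Then, if $T\ge T_0$,*
$$\mathbb E_\nu(L-\mathcal L)^+\le C\log L,\qquad \mathbb P_\nu(\mathcal L<L-C\log L)\le CL^{-2}.$$
*Here $C$ and $T_0$ depend only on $b$, $b'$ and a bound on the means $\mathbb E_{Q_i}g_i$.*

*Proof.* Let $\mathcal L^\epsilon$ be the log-likelihood ratio of the history under $\nu$ against $\nu^\epsilon$. For any event $A$ determined by the history,
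$$\mathbb P_\nu(A,\ \mathcal L^\epsilon\le u)\le e^u\,\mathbb P_{\nu^\epsilon}(A).$$
Apply this to the whole space and to $A=\{N_1(T)\ge T/2\}$. With $a=\log(2L^{b'})$, Markov's inequality gives
$$\mathbb P_\nu(\mathcal L^\epsilon\le u)\le\min\{e^u,\ e^{u-L+a}+2L^b/T\}.\tag{9}$$
Integrate over $u\le L-a$, using the first bound for $u\le0$. This yields $\mathbb E(L-a-\mathcal L^\epsilon)^+\le2+2L^{b+1}/T$.

By (7) and Wald's identity, $\mathbb E(\mathcal L^\epsilon-\mathcal L)^+\le C\epsilon L^b\le CL^{-2}$. The first claim follows. For the second, take $u=L-a-2\log L$ in (9) and note that $\mathbb P(\mathcal L^\epsilon-\mathcal L>1)\le CL^{-2}$. ∎

*Proof of Theorem 1.* Let $\nu^{i,\epsilon}$ be $\nu$ with $\mu_i$ replaced by $\mu_1+\epsilon$. Then (7) holds with $g_i(x)=C(1+|x|)$ and with zero functions for the other arms. By regularity, we can choose $b$, then $\epsilon=L^{-b-2}$, and then $b'$, so that Lemma 2 applies with $\mathcal L=S_i(N_i(T))$.

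Let $\mathcal G_n$ be generated by $X_i(1),\dots,X_i(n)$, the tables of the other arms, and the algorithm's randomization. Both $N=N_i(T)$ and $\tau=\tau_i(T)$ are stopping times for this filtration. On $\{N<\tau\}$, the difference $\tau-N$ is the passage time of a fresh walk over $L-S_i(N)$. Lemmas 1(b) and 2 give
$$\mathbb E(\tau-N)^+\le C+\mathbb E(L-S_i(N))^+/d_i\le C\log L.\tag{10}$$
Since $|N-\tau|=N-\tau+2(\tau-N)^+$ and $\mathbb E\tau=L/d_i+O(1)$, we obtain (3).

Let $T_m=\lceil e^m\rceil$. By Lemma 2, outside an event of probability $O(m^{-2})$, we have $S_i(N_i(T_m))\ge\log T_{m+1}-C\log m$. By Lemma 1(a), a fresh walk rises by $C\log m$ within $C'\log m$ steps, except with probability $m^{-2}$. By Borel–Cantelli, eventually $\tau_i(T_{m+1})\le N_i(T_m)+C'\log m$. Monotonicity in $T$ completes the proof. ∎

*Proof of Corollary 1.* By Lemma 1(c) and independence, $(R^*(T)-cL)/\sqrt L$ is uniformly integrable and converges in law to $G$. Theorem 1 gives $\mathbb E(R^*-R)^+=O(\log L)$, which implies (4). It also gives $\mathbb E|R-R^*|\le e(T)+O(\log L)$, so (a) implies (b), and (b) implies (c). Convergence of means shows that (c) implies (a). ∎

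*Proof of Corollary 2.* Put $x'=x(1+\gamma/2)/(1+\gamma)$. If $R^*(T)>x'$, then some arm has $\tau_i(T)>x'/(c\,d_i)$. Since $x'/c\ge(1+\gamma/2)L$, a Chernoff bound makes this probability at most $Ce^{-\kappa x}$. Hence
$$\mathbb P(R(T)>x)\le Ce^{-\kappa x}+\frac{\mathbb E|R(T)-R^*(T)|}{x-x'}\le x^{-1+o(1)}$$
uniformly, because $x\ge cL$.

For the lower bound, take $t=\lceil x/((1-\gamma/2)\Delta_2)\rceil$, which is at most $T$ for large $T$. Then $\mathbb P(R(T)>x)\ge\mathbb P(N_2(t)>(1-\gamma/2)t)$, and (5) applies. ∎

## Appendix B. Proofs of Propositions 1–2

*Proof of Proposition 1.* A play of arm $i$ at time $t+1>K$ requires $U_1(t)<\mu_1$ or $U_i(t)\ge\mu_1$. Therefore
$$N_i(T)\le1+\#\{K\le t<T:U_1(t)<\mu_1\}+\#\{n\ge1:n\,d^+(\bar X_i(n),\mu_1)\le f(T)\}.\tag{11}$$
We use the deviation inequality of Garivier and Cappé (2011), in its exponential family form from Cappé et al. (2013). For $u>1$ and $t\ge2$,
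$$\mathbb P\big(\exists n\le t:n\,d^+(\bar X_1(n),\mu_1)\ge u\big)\le e\lceil u\log t\rceil e^{-u}.$$
With $u=f(t)$, it bounds the mean of the middle term of (11) by $O(\log L)$, uniformly in $\nu$.

The quantity $n\,d^+(\bar X_i(n),\mu_1)$ is the supremum over $z\le\mu_1$ of the log-likelihood ratio of $p_z$ to $p_{\mu_1}$. It is thus at least $S_i(n)$. By Lemma 1(b), the last term has mean at most $f(T)/d_i+C$. This proves the excess bound.

On a compact set of means, $d(y,z)\ge\kappa(y-z)^2$. Split the last term of (11) according to whether $\bar X_i(n)\le\mu_i+\Delta_i/2$, and use (1). This gives
$$\mathbb EN_i(T)\le CL(1+\Delta_i^{-2}),\tag{12}$$
which proves regularity. ∎

*The priors of Section 3.3.* For Bernoulli and Gaussian arms, the quadratic bound on $d$ is global, and hence so is (12). The stated priors satisfy $\Pi(0<\Delta_i\le\delta)\le C\delta$. Integrating $\min\{T\Delta_i,CL(\Delta_i+1/\Delta_i)\}$ gives Bayes regret $O(L^2)$.

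*An optimized algorithm violating (3).* Add $\delta_t=(\log t)^{-1/4}$ to the KL-UCB index of any arm with $N_j(t)\ge t/2$. In a fixed environment, the probability that an inferior arm has this bonus and an index of at least $\mu_1$ is exponentially small in $t$. So $e_i(T)\le C\log L$ still holds, and the algorithm is optimized.

Let $A$ be the event that inferior arms receive at most $L^2$ plays. It has probability $1-O(1/L)$. On $A$, arm 1 has the bonus from time $2L^2$ on. The later plays of arm $i$ therefore obey (11) with $\mu_1+\delta_T$ in the last term, while the earlier plays have mean $O(\log L)$. Thus $\mathbb E[N_i(T);A]\le L/d_i-\kappa L^{3/4}$. But $\mathbb E[\tau_i(T);A]\ge L/d_i-O(\sqrt L)$, so (3) fails.

*Proof of Proposition 2.* Put $r=e^{\ell_i}$. Since $\mu_i<\mu_1$, we have $\beta_i>0$. The first-order condition in (8) gives $\mathbb E_{Q_i}[1/r]\le1$, with equality if $\beta_i<1$. If $\beta_i=1$, then $Q_i$ has no atom at 1. Define
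$$Q_i'=r^{-1}Q_i+(1-\mathbb E_{Q_i}[1/r])\,\delta_1.$$
Then $dQ_i/dQ_i'=r$ and $\int r\,dQ_i'=1$, so $Q_i'$ has mean $\mu_1$.

The function $\ell_i$ is bounded above and $\mathbb Ee^{-\ell_i}\le1$, so it is square integrable. Mixing $Q_i'$ with weight $\epsilon/(1-\mu_1)$ on $\delta_1$ gives a distribution with mean $\mu_1+\epsilon$ that satisfies (7) with a constant $g_i$. The proofs of Theorem 1 and Corollary 1 now apply unchanged.

For the algorithm, follow Agrawal, Juneja and Koolen (2021) and use the index
$$\sup\{z<1:nD_{\inf}(\hat Q_{i,n},z)\le f(t)+\log(n+1)\},\qquad n=N_i(t),$$
where $\hat Q_{i,n}$ is the empirical law. Consider
$$F_n(\beta)=\prod_{m\le n}\Big(1-\beta+\beta\,\frac{1-X_1(m)}{1-\mu_1}\Big).$$
This polynomial has nonnegative Bernstein coefficients, so $\max_{[0,1]}F_n\le(n+1)\int_0^1F_n$, as in Cover and Ordentlich (1996). The integral is a mean-one martingale. By Ville's inequality, the index of arm 1 is below $\mu_1$ at time $t$ with probability at most $e^{-f(t)}$, which is summable.

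By (8), $nD_{\inf}(\hat Q_{i,n},\mu_1)\ge S_i(n)$. Apply Lemma 1(b) for $n\le L^2$ and Lemma 1(a) for $n>L^2$. The analogue of (11) then has mean at most $L/d_i+O(\log L)$. Regularity follows as in (12), using the inequalities of Pinsker and Hoeffding. ∎

## Appendix C. Proof of Theorem 2

Let $\pi$ be the given policy and $r(\nu)=\mathbb E_\nu R(T)$ its regret. Choose $b$ so that both $\pi$ and KL-UCB have Bayes regret at most $L^b$. Fix a compact set $\mathcal C_0\subset J^K$ on which arm 1 is uniquely best. Let $\mathcal C_1$ and $\mathcal C_2$ be its closed $\delta$- and $2\delta$-neighborhoods in the maximum norm. Take $\delta$ small enough that $\mathcal C_2$ has the same properties.

**Step 1: the lower bound holds on average.** Fix $i\ge2$, put $\epsilon_0=L^{-b-5}$, and define
$$\bar r(\nu)=\frac1{\epsilon_0}\int_{\epsilon_0}^{2\epsilon_0}r(\nu^{i,\epsilon})\,d\epsilon.$$
The prior density is bounded above and below on compact subsets of $J^K$. The substitution $\mu_i'=\mu_1+\epsilon$ therefore gives $\int_{\mathcal C_2}\bar r\,d\Pi\le CL^b/\epsilon_0$.

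By Markov's inequality, outside a subset of $\mathcal C_2$ of prior mass $O(1/L)$, we have $r(\nu)\le L^{b+1}$ and $\bar r(\nu)\le L^{2b+6}$. For such $\nu$ and large $T$, $\mathbb E_\nu[T-N_1(T)]\le L^{b+2}$. Also, some $\epsilon\in[\epsilon_0,2\epsilon_0]$ has $\mathbb E_{\nu^{i,\epsilon}}N_1(T)\le L^{3b+11}$. So Lemma 2 and (10) apply with uniform constants.

On the exceptional set, use $\mathbb E_\nu\tau_i=O(L)$. Altogether,
$$\mathbb E\big[(\tau_i(T)-N_i(T))^+;\ \nu\in\mathcal C_2\big]=O(\log L).\tag{13}$$

**Step 2: optimality localizes.** Let $n_0=\lceil a\log L\rceil$, and let $A$ be the event that $(\bar X_j(n_0))_{j\le K}\in\mathcal C_1$. By (1), a large constant $a$ ensures
$$\mathbb P_\nu(A)\le L^{-b}\quad(\nu\notin\mathcal C_2),\qquad \mathbb P_\nu(A^c)\le L^{-b}\quad(\nu\in\mathcal C_0).\tag{14}$$
Indeed, either event requires $d(\bar X_j(n_0),\mu_j)\ge\kappa$ for some $j$.

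Consider the following competitor. It first plays every arm $n_0$ times. On $A$, it starts KL-UCB afresh. On $A^c$, it simulates $\pi$ from the beginning, supplying stored rewards and making a real play only when $\pi$ asks for an unseen entry. In that case it reaches time $T$ no later than the simulation ends, and it plays arm $j$ at most $\max(n_0,N_j(T))$ times.

The competitor improves on $\pi$ by at most $\eta_T$. Cancel the term $\mathbb E[R(T);A^c]$ from this comparison, and use (14) and Proposition 1. The result is
$$\mathbb E[R(T);A]\le L\int_{\mathcal C_2}\mathbb P_\nu(A)\,c(\nu)\,d\Pi+\eta_T+O(\log L).\tag{15}$$

**Step 3: the bounds meet.** The event $A$ belongs to $\mathcal G_{n_0}$. Optional stopping for the martingale $S_i(n)-nd_i$ shows that
$$\big|\mathbb E_\nu[S_i(\tau_i)-\tau_id_i;A]\big|\le C\sqrt{n_0}$$
uniformly on $\mathcal C_2$. Since $S_i(\tau_i)\ge L$, we get $\mathbb E_\nu[R^*(T);A]\ge\mathbb P_\nu(A)c(\nu)L-C\sqrt{n_0}$.

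Integrate this over $\mathcal C_2$ and subtract it from (15). Then add twice the negative parts, which (13) controls:
$$\mathbb E\Big[\sum_{i\ge2}\Delta_i|N_i(T)-\tau_i(T)|;\ A,\ \nu\in\mathcal C_2\Big]\le\eta_T+O(\log L).$$
Markov's inequality and (14) prove the first claim on $\{\nu\in\mathcal C_0\}$. Such sets, one for each choice of best arm, cover all but an arbitrarily small part of the prior. The CLT follows from Lemma 1(c), applied conditionally on $\nu$. ∎

## Appendix D. Proof of Theorem 3

Since $\theta(\mu_i)=(1-\phi_i)\theta(z_i)+\phi_i\theta(\mu_1)$, the function $p_{z_i}^{1-\phi_i}p_{\mu_1}^{\phi_i}$ is a constant multiple of $p_{\mu_i}$. Integrating logarithms against $p_{z_i}$ identifies the constant:
$$e^{-s_i}p_{\mu_i}=p_{z_i}^{1-\phi_i}p_{\mu_1}^{\phi_i}.\tag{16}$$
Thus $s_i$ is the height above $\Lambda$, at $\theta(\mu_i)$, of the chord over $[\theta(z_i),\theta(\mu_1)]$. This gives the monotonicity stated in Section 4.2. Integrating the logarithm of (16) against $p_y$ also gives
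$$d(y,\mu_i)\ge\phi_i\,d(y,\mu_1)-s_i.\tag{17}$$

A superscript $\epsilon$ will indicate that $\mu_1$ is replaced by $\mu_1+\epsilon$ in these definitions. Then $\phi_i^\epsilon\uparrow\phi_i$ and $s_i^\epsilon\to s_i$ as $\epsilon\downarrow0$. Let $\nu^0=(\mu_1,z_2,\dots,z_K)$.

**Part (i), lower bound.** Change measure to $\nu^0$ and apply Jensen's inequality:
$$\mathbb E_\nu e^{-Y_T}\ge\exp\Big\{-\sum_{i\ge2}\big(s_i+d(z_i,\mu_i)\big)\mathbb E_{\nu^0}N_i(T)\Big\}=T^{-\Phi+o(1)}.$$

**Part (i), upper bound.** By monotonicity of the $s_i$, it suffices to treat $\Phi\le1$. Let $A$ be the event that $N_k(T)\le aL$ for all $k$ with $s_k>0$. Take $a$ so large that $e^{-Y_T}\le T^{-K}$ off $A$.

Let $\nu^k$ be $\nu^0$ with the mean of arm $k$ replaced by $\mu_1+\epsilon$. If $s_k>0$, Markov's inequality gives $\mathbb P_{\nu^k}(A)=O(L/T)$. Write $q_\nu$ for the density of the history under $\nu$. By (16),
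$$e^{-\sum_is_i^\epsilon N_i(T)}\,q_\nu=q_{\nu^0}^{\,1-\Phi^\epsilon}\prod_{k\ge2}q_{\nu^k}^{\,\phi_k^\epsilon}.$$
The exponents on the right are nonnegative and sum to one. Hölder's inequality yields
$$\mathbb E_\nu\big[e^{-\sum_is_i^\epsilon N_i(T)};A\big]\le\prod_k\mathbb P_{\nu^k}(A)^{\phi_k^\epsilon}\le T^{-\Phi^\epsilon+o(1)}.$$
On $A$, replacing $s_i^\epsilon$ by $s_i$ costs a factor of at most $T^{a\sum_i|s_i-s_i^\epsilon|}$. Let $\epsilon\downarrow0$.

**Part (ii).** We have $s_i/d(z_i,\mu_1)=\phi_i-d(z_i,\mu_i)/d(z_i,\mu_1)$. The upper bound thus follows from (i) and Markov's inequality.

Applied to a single arm, that bound gives $\mathbb P(N_i(T)/L<1/d_i-\delta)\to0$ for each $\delta>0$. With convergence of the mean, this recovers the weak law $N_i(T)/L\to1/d_i$ of Fan and Glynn (2025).

Now obtain $\nu'$ from $\nu^0$ by lowering slightly, to $z_i'$, each $z_i$ that is below $\mu_i$. Put $z_i'=\mu_i$ for the other inferior arms. By the weak law, the event $E$ in (ii) has $\mathbb P_{\nu'}(E)\to1$. The data processing inequality gives
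$$\mathbb P_{\nu'}(E)\log\frac1{\mathbb P_\nu(E)}\le\log2+\sum_{i\ge2}d(z_i',\mu_i)\,\mathbb E_{\nu'}N_i(T).$$
Divide by $L$, let $T\to\infty$, and then let $z'\to z$.

**Part (iii).** First consider KL-UCB. On $A$, for large $T$, arm 1 is chosen at some time $t+1$ with $t\ge T/2$ and $N_1(t)\ge T/4$. Outside an event of probability $O(e^{-\kappa T})$, all indices are then below $\mu_1+\epsilon$. So each inferior arm has an $n\le N_i(T)$ with $n\,d(\bar X_i(n),\mu_1+\epsilon)\ge L$.

By (17) and (1), this has probability at most $2e^{-\phi_i^\epsilon L+s_i^\epsilon n}$ for given $i$ and $n$. Independence of the tables gives
$$\mathbb E[e^{-Y_T};A]\le O(e^{-\kappa T})+\prod_{i\ge2}\sum_{n\le aL}2e^{-\phi_i^\epsilon L+(s_i^\epsilon-s_i)n}.$$
Letting $\epsilon\downarrow0$ shows that KL-UCB has exponent $-\Phi$.

For the other bound, draw an integer $\xi$ with $\mathbb P(\xi\ge t)\sim1/(t\log^2t)$. Play one uniformly chosen arm for $\xi$ rounds, and then start KL-UCB. Since $\mathbb E\xi<\infty$, this adds only a constant to the expected counts. But $Y_T=0$ with probability at least $T^{-1+o(1)}$. ∎

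## Appendix E. Proof of Theorem 4

**Part (i).** By (6), $\mathbb P(N_i(T)\le aL)\le T^{-\kappa}$ for each $a<1/d_i$ and large $T$. Borel–Cantelli along $\lceil e^m\rceil$, together with monotonicity, gives $\liminf N_i(T)/L\ge1/d_i$. Fatou's lemma forces equality.

**Part (ii).** Fix $a>1$ and let $T_k=\lceil\exp(a^k)\rceil$. Finiteness of $\mathcal I(h)$ gives $\sum_kh(T_k)a^{-k}<\infty$. By (3),
$$\sum_k a^{-k}\,\mathbb E|N_i(T_k)-\tau_i(T_k)|<\infty.$$
Lemma 1(c) now gives almost sure convergence along $T_k$. Interpolate by monotonicity and let $a\downarrow1$.

**Part (iii).** Let $t_k=\lceil\exp(2^k)\rceil$ and $q_k=2^{-k}(h(t_k)-h(t_{k-1}))$. Then $q_k\to0$. Summation by parts and $\mathcal I(h)=\infty$ give $\sum_kq_k=\infty$.

Run KL-UCB. For each large $k$, independently with probability $q_k$, pause it at time $t_k$ and play every arm $2^k$ times, ignoring those rewards. The expected number of extra plays of an arm by time $T$ is at most $h(T)$. So the algorithm is regular and optimized, with the stated excess.

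Almost surely there are infinitely many pauses. After a pause at a large $t_k$, by time $2t_k$ the pause has ended and KL-UCB has run for at least $t_k$ rounds. Part (i), applied to KL-UCB, gives $N_i(2t_k)\ge(1/d_i+1-o(1))2^k$ along these $k$. ∎

## Appendix F. Proof of Theorem 5

Let $\mathcal L_k=\sum_{i\ge2}\sum_{n\le N_i(T)}\ell_{ik}(X_i(n))$. The definitions give the pathwise identity
$$W:=R(T)-cL+M(T)=\sum_k\lambda_k(\mathcal L_k-L)+\sum_{i\ge2}\Big(\Delta_i-\sum_k\lambda_k\mathbb E_{Q_i}\ell_{ik}\Big)N_i(T).$$
The last sum is nonnegative, so Lemma 2 gives $\mathbb EW^-=O(\log L)$. Since $M$ is a martingale, $\mathbb EW=e(T)$. This proves the first claim.

The predictable variation of $M$ is $\langle M\rangle_T=\sum_iN_i(T)v_i$, where $v_i=\operatorname{Var}_{Q_i}\psi_i$. We claim that for each $\delta>0$ there is a $\delta'>0$ with
$$\mathbb P\big(R(T)\le(c+\delta')L,\ |\langle M\rangle_T/L-V|\ge\delta\big)\to0.\tag{18}$$

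The set $\{w\ge0:\sum w_i\Delta_i\le c+1,\ |\sum w_iv_i-V|\ge\delta\}$ is compact and disjoint from $\mathcal W$. Hence there are $\delta'\in(0,1)$ and finitely many alternatives with the following property. Each point of the set either has $\sum w_i\Delta_i>c+\delta'$, or has $\sum w_iD(Q_i\|Q_i')<1-\delta'$ for one of these alternatives.

Fix such an alternative $\nu'$. Consider the event that $R(T)\le(c+1)L$ and $\sum N_i(T)D(Q_i\|Q_i')<(1-\delta')L$. By the strong law, the log-likelihood ratio against $\nu'$ is at most $(1-\delta'/2)L$ on this event, apart from probability $o(1)$. The event thus has probability at most
$$o(1)+T^{1-\delta'/2}\,\mathbb P_{\nu'}(N_1(T)\ge T/2)=o(1).$$
This proves (18).

If all $v_i=0$, then $M=0$ and $V=0$, and the remaining claims follow from the bounds on $W$. Otherwise, continue $M$ after time $T$ by playing an arm with $v_i>0$. Let $\zeta(u)$ be the first $t\ge0$ with $\langle M\rangle_t\ge uL$, and put $G_T=-M(\zeta(V))/\sqrt L$.

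The conditional variances up to $\zeta(V)$ sum to $VL+O(1)$. Lindeberg's condition holds because the increments have finitely many square-integrable conditional laws. So $G_T\Rightarrow N(0,V)$ by the martingale CLT (Hall and Heyde 1980, Corollary 3.1).

By Doob's inequality, the oscillation of $M$ on $[\zeta(V-\delta),\zeta(V+\delta)]$ has second moment $O(\delta L+1)$. Combine this with (18) and let $\delta\downarrow0$. On any sequence of events on which $R(T)\le(c+o(1))L$, we obtain
$$(R(T)-cL)/\sqrt L=G_T+W/\sqrt L+o_{\mathbb P}(1).\tag{19}$$
Since $W^-/\sqrt L\to0$ in $L^1$, (4) follows.

If $e(T)=o(\sqrt L)$, then $W/\sqrt L\to0$ in $L^1$ and $\mathbb EM(T)^2=O(L)$. So $R(T)/L\to c$ in probability, and (19) gives the CLT. ∎

## Appendix G. Proof of Proposition 3

**The certificate.** The constraints of the program are $\Gamma_k(w)\ge1$ for the arms $x_k$ not parallel to $x_1$, where
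$$\Gamma_k(w)=\min\{\tfrac12u^\top H(w)u:\ u\perp x_1,\ \langle x_k,u\rangle=\Delta_k\}.$$
These functions are concave, and the constraints hold strictly for large $w$.

Since the arms span $\mathbb R^p$, feasibility makes $H(w)$ positive definite on $x_1^\perp$. Near a feasible point, $\Gamma_k=\Delta_k^2/(2x_k^\top B(w)x_k)$ is therefore smooth. Its minimizer $u_k$ is unique, and $\partial_i\Gamma_k=\langle x_i,u_k\rangle^2/2$.

At $w\in\mathcal W$, the Karush–Kuhn–Tucker conditions give multipliers $\lambda_k\ge0$ with $\sum_k\lambda_k\langle x_i,u_k\rangle^2/2\le\Delta_i$. Complementary slackness and homogeneity give $\sum_k\lambda_k=c$. The log-likelihood ratios against $\vartheta+u_k$ are boundary scores, with approximating environments $\vartheta+(1+\epsilon/\Delta_k)u_k$. Those with $\lambda_k>0$ form a certificate.

For any $w'\in\mathcal W$,
$$c=\sum_iw_i'\Delta_i\ge\sum_k\lambda_k\tfrac12u_k^\top H(w')u_k\ge\sum_k\lambda_k\Gamma_k(w')\ge c.$$
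So whenever $\lambda_k>0$, $u_k$ is also the minimizer for $w'$, and $\Gamma_k(w')=1$. Hence $u_k=2B(w')x_k/\Delta_k$. With $u=\sum_k\lambda_ku_k$, the variance is
$$u^\top H(w')u=4y^\top B(w')y=2\langle y,u\rangle.$$
The last expression does not depend on $w'$.

**The algorithm.** The relation "$w$ is optimal for $\vartheta$" is semialgebraic, so it has a semialgebraic selection $w(\vartheta)$. Outside a closed null set, this selection is $C^2$, and its support and the best arm are locally constant (van den Dries 1998).

For a count vector $n$, let $\hat\vartheta(n)$ be the least squares estimate from the first $n_i$ table entries of each arm. In the block of rounds with $\lceil\log t\rceil=m$, carry out the following steps for as long as the block lasts. In steps 1–3, play an arm only when an unseen entry is needed.

1. Set $n^{(1)}_i=\lceil m^{0.4}\rceil$ for all $i$. Let $j$ be the best arm under $\hat\vartheta(n^{(1)})$, and set $n_j^{(2)}=n_j^{(3)}=m^2$.
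2. For $i\ne j$, let $n_i^{(2)}$ be $\lceil(m-m^{0.85})\,w_i(\hat\vartheta(n^{(1)}))\rceil$, clipped to $[n_i^{(1)},m^2]$.
3. For $i\ne j$, let $n_i^{(3)}$ be $\lceil(m+m^{0.47})\,w_i(\hat\vartheta(n^{(2)}))\rceil$, clipped to $[n_i^{(2)},m^2]$. Compute $\hat\vartheta(n^{(3)})$.
4. Accept $j$ if $\frac12\|\vartheta'-\hat\vartheta(n^{(3)})\|^2_{H(n^{(3)})}\ge m+m^{0.4}$ for every $\vartheta'$ under which $j$ is inferior. For the rest of the block, play $j$ if it is accepted, and otherwise run KL-UCB afresh.

**Regularity.** Steps 1–3 use at most $\lceil L\rceil^2$ plays of each arm in total. A union bound over count vectors shows that an inferior arm is accepted with probability at most $m^{2K}\mathbb P(\chi_p^2\ge2m+2m^{0.4})$. This is summable against the block lengths, which are at most $e^m$. The KL-UCB runs are covered by (12).

**The excess.** Fix $\vartheta$ outside the null set, and write $w=w(\vartheta)$. Let $Z_i(n)$ be the centered partial sums of arm $i$. Let $A_m$ be the event that
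$$|Z_i(n')-Z_i(n)|\le m^{0.01}\sqrt{n'-n}\quad\text{for all } i\text{ and }0\le n<n'\le m^2.$$
Its complement has probability smaller than any power of $1/m$.

Work on $A_m$ with $m$ large. Then $\hat\vartheta(n^{(1)})-\vartheta=O(m^{-0.19})$, so $j=1$. On the support of $w$, we have $n_i^{(2)}=w_i(m-m^{0.85})+O(m^{0.81})$. The other inferior arms stay at $\lceil m^{0.4}\rceil$.

Suppose $n_1=m^2$ and $n_i=w_im+O(m^{0.85})$ for $i\ge2$. Block inversion along $x_1$ and $x_1^\perp$ gives $H(n)^{-1}=B(n)+O(m^{-2})$. Consequently
$$\hat\vartheta(n)=\vartheta+\xi_m/m+O(m^{-0.56}),\qquad \xi_m=B(w)\sum_{i\ge2}x_iZ_i(\lfloor w_im\rfloor).\tag{20}$$
Apply (20) to $n^{(2)}$ and expand $w_i$. Since $\xi_m=O(m^{0.51})$, clipping is inactive on the support, and
$$n_i^{(3)}=w_im+\langle\nabla w_i,\xi_m\rangle+O(m^{0.47}),\qquad i\ge2.\tag{21}$$

Thus (20) also applies to $n^{(3)}$, and the last two estimates differ by $O(m^{-0.56})$. Feasibility of $w(\hat\vartheta(n^{(2)}))$ gives, for each $k\ge2$,
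$$\|x_1-x_k\|^2_{H(n^{(3)})^{-1}}\le\frac{\langle x_1-x_k,\hat\vartheta(n^{(2)})\rangle^2}{2(m+m^{0.47})}+O(m^{-2}).$$
By Cauchy–Schwarz, the statistic in step 4 is at least $(m+m^{0.47})(1-O(m^{-0.56}))$. So arm 1 is accepted. Blocks in which $A_m$ fails contribute $O(1)$ to the expected regret in total.

Finally, the number of plays of arm $i$ in steps 1–3 through block $m$ is at most the largest value of $n_i^{(3)}$ in blocks $m'\le m$. On $A_m$, we have $|\xi_m-\xi_{m'}|\le Cm^{0.01}\sqrt{m-m'+1}$. Since either $w_i>0$ or $\nabla w_i=0$,
$$w_im'+\langle\nabla w_i,\xi_{m'}\rangle\le w_im+\langle\nabla w_i,\xi_m\rangle+O(m^{0.02}).$$
As $\mathbb E\xi_m=0$, (21) yields $\mathbb EN_i(T)\le w_iL+O(L^{0.47})$. Theorem 5 gives $e(T)\ge-O(\log L)$, so $e(T)=o(\sqrt L)$. ∎

## References

Agrawal S, Juneja S, Koolen WM (2021) Regret minimization in heavy-tailed bandits. *COLT*.

Cappé O, Garivier A, Maillard O-A, Munos R, Stoltz G (2013) Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* 41.

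Chen Y, Lu J (2025) A characterization of sample adaptivity in UCB data. arXiv:2503.04855.

Cover TM, Ordentlich E (1996) Universal portfolios with side information. *IEEE Trans. Inform. Theory* 42.

Cowan W, Katehakis MN (2015) Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

Fan L, Glynn PW (2022) The typical behavior of bandit algorithms. arXiv:2210.05660.

Fan L, Glynn PW (2025) The fragility of optimized bandit algorithms. *Oper. Res.* arXiv:2109.13595.

Garivier A, Cappé O (2011) The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.

Garivier A, Hadiji H, Ménard P, Stoltz G (2022) KL-UCB-switch. *J. Mach. Learn. Res.* 23.

Garivier A, Ménard P, Stoltz G (2019) Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.

Graves TL, Lai TL (1997) Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.

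Hájek J (1970) A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* 14.

Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application*. Academic Press.

Han Q (2026) Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Han Q, Khamaru K, Zhang C-H (2024) UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.

Han TS, Kobayashi K (1989) The strong converse theorem for hypothesis testing. *IEEE Trans. Inform. Theory* 35.

Honda J, Takemura A (2010) An asymptotically optimal bandit algorithm for bounded support models. *COLT*.

Honda J, Takemura A (2015) Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *J. Mach. Learn. Res.* 16.

Kaufmann E (2018) On Bayesian index policies for sequential resource allocation. *Ann. Statist.* 46.

Kontoyiannis I (1997) Second-order noiseless source coding theorems. *IEEE Trans. Inform. Theory* 43.

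Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.

Lattimore T (2016) Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *COLT*.

Lattimore T, Szepesvári C (2017) The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Lorden G (1970) On excess over the boundary. *Ann. Math. Statist.* 41.

Panda S, Agrawal S (2026) Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.

Simchi-Levi D, Zheng Z, Zhu F (2023) Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

van den Dries L (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.
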